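# A Histogram Approach to the Existence of Parameter Estimation–Based Observers for Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation–based observers need coordinates in which the plant becomes a bank of pure integrators driven by the measurements. We ask when an autonomous system of order $n$ has such coordinates that are time–invariant and have a continuous left inverse. For analytic systems, on compact subsets of the basin of an exponentially stable equilibrium or periodic orbit, $2n+1$ integrators suffice for almost every perturbation of the output map. For observable linear systems the answer depends on the arithmetic of the spectrum. A Hurwitz system has global polynomial coordinates of this kind if it has no four distinct commensurate real eigenvalues, while a single–output system with eigenvalues $-2,-3,-4,-6$ has none. A single–output system with $n\ge3$, bounded trajectories and no three distinct commensurate negative eigenvalues has them if and only if it has either zero or two eigenvalues on the imaginary axis.

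## 1. Introduction

The parameter estimation–based observer (PEBO) of Ortega, Bobtsov, Pyrkin and Aranovskiy [1] starts from a mapping of the state whose time derivative is measurable. The mapping solves a partial differential equation (PDE) and, together with the output, must determine the state. It is shown in [1, Proposition 2] that observability does not guarantee this, even for linear time–invariant (LTI) systems. The proof considers linear mappings, which is justified when the left inverse has to be smooth. Convergence of the observer, however, needs only a *continuous* left inverse.

In this paper we ask which observable autonomous systems admit the transformation under this weaker requirement. An integrator fed with a function of the output does not record the order in which values arrive. It retains only the time spent at each value. The question is therefore whether the *histogram* of the output determines the state. We obtain two answers.

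- For analytic nonlinear systems, on compact subsets of the basin of an exponentially stable equilibrium or periodic orbit, $2n+1$ integrators of polynomials in the output suffice for almost every perturbation of the output map. For every observable output map they suffice outside an explicit set, which nonconstant trajectories meet only at isolated times (Proposition 2).
- For observable single–output LTI systems with bounded trajectories and no three distinct commensurate negative eigenvalues, we give a necessary and sufficient condition (Corollary 1). For observable Hurwitz systems, with any number of outputs, three commensurate eigenvalues are harmless, and this number is sharp (Proposition 3).

Later work enlarged the scope of PEBO by changing the target dynamics: stable filters are added in [2] and state–affine forms are allowed in [3]. The most general existence theorem known to us is due to Yi, Fang and Ortega [4]. It covers a wider class of plants than ours, but both the coordinates and the integrands depend explicitly on time. They are obtained by multiplying a Kazantzis–Kravaris–Luenberger (KKL) transformation by a matrix exponential. The existence theorem for KKL observers [5] separates states by varying the filter eigenvalues, whereas here all eigenvalues are zero. We know of no earlier general existence theorem for injective solutions of the time–invariant PDE of [1].

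Several tools are borrowed. Waksman [6] recovered an analytic function on a compact interval from its distribution of values, under nondegeneracy conditions. Linear relations between inverse branches are central to the polynomial moment problem [7]. Our Lemma 1 is in this tradition, but allows degenerate critical points and infinitely many crossings. Lemma 2 uses the differential forms of Ax [8]. The Noetherian and dimension–counting arguments are familiar in observability theory [10, 11].

Section 2 formulates the problem and treats nonlinear systems, and Section 3 discusses the result. LTI systems are studied in Section 4. Three examples are given in Section 5, and open questions in Section 6.

## 2. Problem Formulation and Main Result

### 2.1. The transformability problem

Consider the system
$$\dot X=f(X),\qquad y=c(X),\qquad X\in\mathbb R^n,\quad y\in\mathbb R^{n_y}.\tag{1}$$
A *solution* is a pair of $\mathbb R^{n_z}$–valued mappings, $\phi$ of class $C^1$ and $h$ continuous, such that
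$$\frac{\partial\phi}{\partial X}f(X)=h(c(X)).\tag{2}$$
We call it *injective on $K$* if $X\mapsto(\phi(X),c(X))$ is injective on $K$. For $X=\mathrm{col}(x,y)$ this is Assumption 1 of [1], with constant input and without smoothness of the left inverse.

Suppose $K$ is compact and contains the trajectory. By Tietze's theorem an injective solution has a continuous left inverse $\phi^{\tt L}$. The dynamic extension $\dot\chi=h(y)$ then gives
$$X=\phi^{\tt L}(\chi+\theta,y)$$
for a constant $\theta$. Any consistent estimate of $\theta$ thus yields a convergent state estimate.

We shall repeatedly use the following *counting principle*. If a smooth system of $d+1$ equations in $d$ unknowns is a submersion with respect to its parameters, then it has no root for almost every parameter value. Indeed, its zero set is a manifold of smaller dimension than the parameter space.

### 2.2. Solutions of the PDE

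**Assumption 1.** The mappings $f$ and $c$ are real analytic. The set $\Gamma$ is either an equilibrium with Hurwitz Jacobian, or an orbit of period $T$ with $n-1$ Floquet multipliers in the open unit disc. Its basin of attraction is denoted by $\mathcal B$. For an equilibrium we set $T=1$.

Every output issued from $\mathcal B$ has a periodic regime $\bar y(t):=\lim_{N\to\infty}y(t+NT)$. The convergence is geometric, uniformly for initial states in a complex neighbourhood of any point of $\mathcal B$. For an equilibrium this follows from a quadratic Lyapunov function. For a periodic orbit, the complexified Poincaré map is a contraction near its fixed point. The deviations of the return times from $T$ are therefore geometrically summable, and the usual proof of asymptotic phase applies.

For $p\in C^1(\mathbb R^{n_y})$ let $\bar p$ be the mean of $p(\bar y)$ over a period. Define the *histogram* of $y$ as the functional
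$$\mu_y(p):=\int_0^\infty[p(y(t))-p(\bar y(t))]\,dt+\int_0^T\Big(\frac12-\frac tT\Big)p(\bar y(t))\,dt.\tag{3}$$
Differentiation with respect to $s$ shows that
$$\mu_y(p)=\int_0^s[p(y(t))-\bar p]\,dt+\mu_{y(s+\cdot)}(p).\tag{4}$$
Throughout, $y$ and $\tilde y$ are the outputs issued from $X$ and $\tilde X$. By (4), the function $\phi_p(X):=-\mu_y(p)$ solves (2) with $h=p-\bar p$.

**Proposition 1.** Under Assumption 1, for every compact $K\subset\mathcal B$ there is a solution on $\mathcal B$, with $n_z=2n+1$, $\phi$ analytic and $h$ polynomial, such that
$$X,\tilde X\in K,\quad\phi(X)=\phi(\tilde X)\quad\Longrightarrow\quad\mu_y=\mu_{\tilde y}.$$

*Proof.* For polynomial $p$, the function $\phi_p$ is analytic by uniform convergence on complex neighbourhoods. Enlarge $K$ to a finite union of closed balls in $\mathcal B$. By Frisch's theorem [12], the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. Hence the ideal generated along $K\times K$ by the differences $\phi_p(X)-\phi_p(\tilde X)$ is generated by finitely many of them. Collect the corresponding $\phi_p$ in a vector $\Phi$.

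If $\Phi(X)=\Phi(\tilde X)$, the two histograms agree on polynomials. They then agree on $C^1$, since (3) is continuous for the $C^1$ norm on a large ball.

Finally, apply the counting principle to $\Pi(\Phi(X)-\Phi(\tilde X))=0$ on the set where $\Phi(X)\neq\Phi(\tilde X)$, the parameter being a matrix $\Pi$ with $2n+1$ rows. For almost every $\Pi$ we can take $\phi=\Pi\Phi$. □□□

### 2.3. Information contained in the histogram

Call a real scalar signal $g$ *settling* if it is holomorphic on a half–strip $\{\mathrm{Re}\,t>-\eta,\ |\mathrm{Im}\,t|<\eta\}$ and satisfies there $g-\bar g=O(e^{-\sigma\mathrm{Re}\,t})$, with $\sigma>0$ and $\bar g$ holomorphic and $T$–periodic. Its histogram is defined by (3). Under Assumption 1, every $w^\top y$ with $w\in\mathbb R^{n_y}$ is settling.

A *branch* of a function $G$ is a holomorphic function $t(v)$ with $G(t(v))=v$. For an analytic $G$ on a compact interval, the functional $p\mapsto\int p(G)\,dt$ has density $\sum|t_i'(v)|$ away from the critical and endpoint values. The sum is over the real branches with values in the interval.

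Fix a level $v_0$. If $g-v_0$ has a zero of order $m\ge1$ at $t=0$, set
$$r_k(g):=\frac1m\operatorname*{Res}_{t=0}\,(g(t)-v_0)^{-k},\qquad k\ge1.$$
If $g(0)\ne v_0$, set $r_k(g):=0$. In the first case, integrating $dt/(g-v)$ on a small circle gives
$$\sum_{k\ge1}r_k(g)(v-v_0)^{k-1}=\frac1m\sum_{i=1}^mt_i'(v),\tag{5}$$
where $t_1,\dots,t_m$ are the branches of $g$ that tend to $0$ as $v\to v_0$.

**Lemma 1.** Let $(g_j,\tilde g_j)$ be finitely many pairs of settling signals. Assume that in each pair the two regimes differ by a time shift and are not identically $v_0$. If $\sum_j(\mu_{g_j}-\mu_{\tilde g_j})=0$, then
$$\sum_j[r_k(g_j)-r_k(\tilde g_j)]=0\quad\text{for all }k\ge1.$$

*Proof.* Fix $\delta>0$. Consider the functionals that have analytic densities $\rho_\pm$ near $v_0\pm\delta$, such that each density continues analytically along the circle $|v-v_0|=\delta$ and returns to itself after finitely many turns. On this vector space define the linear form
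$$J_k:=\langle(v-v_0)^{1-k}\rho_+\rangle-\langle(v-v_0)^{1-k}\rho_-\rangle,$$
where $\langle\cdot\rangle$ is the angular mean over a full period. It suffices to prove, for one pair and all small $\delta$ outside a countable set, that
$$J_k(\mu_g-\mu_{\tilde g})=r_k(g)-r_k(\tilde g).\tag{6}$$

*Step 1: a finite arc.* Let $G$ be holomorphic near a rectangle $R=[a,b]\times[-\eta',\eta']$ and real on $[a,b]$. Suppose that $|G-v_0|>\delta$ on $\partial R$ and that $G$ has no critical value on the circle.

By the maximum principle, each component $U$ of $\{|G-v_0|<\delta\}$ in $R$ is simply connected. Its boundary is therefore a single analytic curve, which covers the circle with some degree $d_U$. Every branch with values on $\partial U$ satisfies
$$\langle(v-v_0)^{1-k}t'(v)\rangle=\frac1{2\pi i\,d_U}\oint_{\partial U}(G-v_0)^{-k}dt=:I_U.$$

Consider $p\mapsto\int_a^bp(G)\,dt$. A real time at which $G$ leaves the band $(v_0-\delta,v_0+\delta)$, upwards or downwards, contributes $I_U$ to $J_k$. A time at which it enters contributes $-I_U$. Each passage through the band lies in a single $U$, so $J_k=0$.

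Now let $a<0<b$ and integrate only over $[0,b]$. If $|G(0)-v_0|>\delta$, again $J_k=0$. If $G(0)=v_0$, exactly one exit is unpaired. For small $\delta$ its component contains no other zero of $G-v_0$, so $J_k=r_k(G)$.

*Step 2: the whole signal.* Choose $\tau\in[0,T)$ such that $\tilde g(\tau+\cdot)$ has regime $\bar g$. By (3) and (4), for any $s>0$,
$$\begin{aligned}(\mu_g-\mu_{\tilde g})(p)={}&\int_0^sp(g)\,dt-\int_0^{s+\tau}p(\tilde g)\,dt+\frac\tau T\int_s^{s+T}p(\bar g)\,dt\\&+\sum_{N\ge0}\int_s^{s+T}[p(g(t+NT))-p(\tilde g(t+\tau+NT))]\,dt.\end{aligned}$$
Surround each interval of integration by a rectangle of half–height $\eta'$, extending the first two to the left as far as $-\eta'$. The signals take the value $v_0$ only countably often, so we can choose $s$ and $\eta'$ such that this never happens on the boundaries. Since the shifted signals converge to $\bar g$, their distance from $v_0$ on the boundaries has a positive lower bound. Take $\delta$ below this bound, and such that the circle avoids the countably many critical values.

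By Step 1, the first two terms contribute $r_k(g)-r_k(\tilde g)$ and every other term contributes zero.

It remains to justify applying $J_k$ term by term. For large $N$, Rouché's theorem puts the branches of both shifted signals, over a fixed thin annulus around the circle, in bijection with those of $\bar g$. The errors are $O(e^{-\sigma NT})$. By local uniqueness, corresponding branches have the same monodromy and are real simultaneously. Hence the series of densities, and its continuation along the circle, converge uniformly. This proves (6). □□□

### 2.4. Main result

Let $\Sigma$ be the set of states at which $\dot y=0$. If $\Gamma$ is an equilibrium, include in $\Sigma$ also the states at which $y=c(\Gamma)$.

**Proposition 2.** Let Assumption 1 hold.

(i) Suppose that distinct states of $\mathcal B$ produce distinct outputs on $[0,\infty)$. Then, for every compact $K\subset\mathcal B$, the solution of Proposition 1 is injective on $K\setminus\Sigma$. Nonconstant trajectories in $\mathcal B$ meet $\Sigma$ only at isolated times.

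(ii) Without assuming observability, replace $c$ by $c+\sum_{\alpha\in\mathbb N^n}a_\alpha X^\alpha/\alpha!$, where the $a_\alpha$ are independent and uniform in $[-\epsilon,\epsilon]^{n_y}$, $\epsilon>0$. Almost surely, for every compact $K\subset\mathcal B$, the solution of Proposition 1 for the new output is injective on all of $K$.

*Proof.* (i) Let $X,\tilde X\in K\setminus\Sigma$ have the same image under $(\phi,c)$. Put $g=w^\top y$, $\tilde g=w^\top\tilde y$ and $v_0=g(0)$. For $w$ outside three proper subspaces we have $\dot g(0)\ne0$, $\dot{\tilde g}(0)\neq0$ and $\bar g\not\equiv v_0$. For a periodic orbit the last condition uses that $\bar y$ is nonconstant, by observability.

Lemma 1 and (5), with $m=1$, show that $g$ and $\tilde g$ have the same local inverse. So $g=\tilde g$ for a dense set of $w$. Hence $y=\tilde y$ and $X=\tilde X$. The last assertion holds because, by observability, the analytic output of a nonconstant trajectory is nonconstant.

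(ii) Let $g,\tilde g$ be the first components of the outputs. By Hermite interpolation, polynomial perturbations of $c$ of bounded degree vary independently the time derivatives of the output, up to a given order, at a given number of distinct non–equilibrium states. We apply the counting principle to those finitely many $a_\alpha$ and Fubini's theorem to the others. Only countably many systems of equations will occur.

First, the $n+1$ equations $\dot g(0)=\dots=g^{(n+1)}(0)=0$ almost surely have no non–equilibrium root $X$. Thus nonconstant trajectories have nonconstant $g$. Suppose now that $X\ne\tilde X$, $g(0)=\tilde g(0)=v_0$ and $\mu_g=\mu_{\tilde g}$.

Let $\Gamma$ be a periodic orbit. Lemma 1 gives $r_k(g)=r_k(\tilde g)$ for $k=1,\dots,2n+1$. Fix the two multiplicities $m,\tilde m$. Then $r_k(g)$ is a rational function of the Taylor coefficients $g_m,\dots,g_{m(k+1)-1}$. Its derivative with respect to the last one is $-kg_m^{-k-1}/m\ne0$. We thus have $2n+1$ independent equations in the $2n$ unknowns $X,\tilde X$, and almost surely no root.

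Let $\Gamma$ be an equilibrium, so that $\bar g$ is constant. The test function $p(v)=(v-\bar g)^2$ shows that neither state is the equilibrium and that the two are not on the same orbit. Choose a rational level $v\notin\{\bar g,v_0\}$ that is attained by $g$ and is regular for both signals. It is crossed at finitely many positive times $s_1,\dots,s_N$, at distinct states.

Equality of the densities near $v$ reads $\sum\pm t_i'=0$. Hence
$$\sum_i\pm t_i^{(k)}(v)=0,\qquad k=1,\dots,2n+1.$$
The $k$th equation has a nonzero derivative with respect to the $k$th time derivative of the output at the first crossing, and involves no higher ones. Together with the $N$ crossing conditions we have $2n+N+1$ independent equations in the $2n+N$ unknowns $X,\tilde X,s_i$. Again there is almost surely no root. □□□

## 3. Discussion

**R1** Nothing is lost by working with histograms. Let $(\phi,h)$ be any solution on $\mathcal B$ with $h\in C^1$. Integration along $\Gamma$ gives $\bar h=0$. Then $\phi-\phi_h$ is a continuous first integral on $\mathcal B$, hence a constant.

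**R2** The exceptional set in Proposition 2(i) cannot be dropped. Claim (C4) below gives an observable Hurwitz system with no injective solution.

**R3** At an equilibrium the left inverse is usually not Lipschitz. Suppose that it is, that $\phi\in C^2$ and $h\in C^1$, and that the linearisation $(A,C)$ is observable. The Jacobians $S$ of $\phi$ and $H$ of $h$ satisfy $SA=HC$, and $\mathrm{col}(S,C)$ is injective. If $C\xi=CA\xi=0$, then $SA\xi=0$, so $A\xi=0$, and observability gives $\xi=0$. Thus $\mathrm{rank}\,\mathrm{col}(C,CA)=n$, which for a single output forces $n\le2$. This reconciles our results with [1, Proposition 2].

**R4** With exact measurements $\chi=\phi(X)-\theta$ is bounded, and no fading weight on the data is needed (compare [4, Remark 4]). The sensitivity of pure integrators to measurement bias, noted in [1], remains.

**R5** Our results concern transformability of autonomous systems. They do not cover free inputs, and they give no bound on the degree of $h$. As in [1], the design of an estimator for $\theta$ is a separate task.

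## 4. Case of Linear Time–Invariant Systems

Consider
$$\dot X=AX,\qquad y=CX.\tag{7}$$
Let $n_c$ be the number of eigenvalues of $A$ on the imaginary axis, counted with multiplicity. Let $\nu$ be the largest number of distinct negative real eigenvalues of $A$ that are *commensurate*, that is, whose ratios are all rational.

**Proposition 3.** Assume that (7) is observable and that its trajectories are bounded for $t\ge0$.

- **(C1)** If $n_c=0$ and $\nu\le3$, there is a polynomial solution with $n_z=2n+1$ that is injective on $\mathbb R^n$ and has a continuous left inverse.
- **(C2)** The same is true if $n_y=1$, $n_c=2$ and $\nu\le2$.
- **(C3)** If $n_y=1$, $n\ge3$ and $n_c\notin\{0,2\}$, no solution is injective on $\mathbb R^n$, whatever $n_z$.
- **(C4)** If $n_y=1$ and $-2\lambda,-3\lambda,-4\lambda,-6\lambda$ are eigenvalues of $A$ for some $\lambda>0$, no solution is injective on $\mathbb R^n$, whatever $n_z$.

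To separate the states in $\Sigma$ as well, we need an independence property of branches. An *exponential polynomial* is a finite sum $G(t)=\sum_{\lambda\in\Lambda}b_\lambda(t)e^{\lambda t}$, with nonzero polynomials $b_\lambda$ and distinct complex *exponents* $\lambda$. Call it *elementary* if it is a polynomial in $t$ or a Laurent polynomial in a single exponential. Call two branches *related* if the ratio of their derivatives is constant.

**Lemma 2.** Let $t_1,\dots,t_N$ be branches, on a common disc, of exponential polynomials $G_1,\dots,G_N$, with $G_1$ not elementary. If $\sum a_it_i'=0$ for constants $a_i$, then the terms related to $t_1$ sum to zero by themselves.

*Proof.* Otherwise, after renumbering and changing the constants,
$$t_1=a_0+\sum_{i=2}^Na_it_i,\qquad\text{with no }t_i,\ i\ge2,\text{ related to }t_1.\tag{8}$$
Let $\Lambda_i$ be the set of exponents of $G_i$ and put $E_{i\lambda}=e^{\lambda t_i}$. Let $\mathbb F_i=\mathbb C(t_i,E_{i\lambda}:\lambda\in\Lambda_i)$, and let $\mathbb F$ be the field generated by all the $\mathbb F_i$. These fields contain $v$ and are stable under $\partial=d/dv$. Let $M_i$ be the $\mathbb Q$–span of the functions $\lambda t_i'$, $\lambda\in\Lambda_i$, and $M=\sum M_i$. By (8), $M_1\cap M_i=0$ for $i\ge2$.

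*Step 1.* We claim that for each $\mathbb Q$–linear $\ell:M\to\mathbb C$ there is a $\mathbb C$–derivation $D$ of $\mathbb F$ with
$$Dv=0,\qquad DE_{i\lambda}=E_{i\lambda}\,[\lambda Dt_i+\ell(\lambda t_i')].\tag{9}$$
Following Ax [8], consider the Kähler differentials $\omega_{i\lambda}=dE_{i\lambda}/E_{i\lambda}-\lambda\,dt_i$ of $\mathbb F$ over $\mathbb C$. An integer relation among the $\lambda t_i'$ makes the corresponding sum of the $\lambda t_i$ and the corresponding product of the $E_{i\lambda}$ constant. So the same relation holds among the $\omega_{i\lambda}$.

Choose a basis of $M$ among the $\lambda t_i'$, with associated exponentials $E_j$ and forms $\omega_j$. Derivations are linear forms on differentials, so it suffices to show that $dv$ and the $\omega_j$ are independent over $\mathbb F$. Since $\omega_j(\partial)=0$ and $dv(\partial)=1$, any relation involves only the $\omega_j$.

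Take a shortest relation, with one coefficient equal to $1$. The Lie derivative $a\,db\mapsto\partial a\,db+a\,d(\partial b)$ annihilates each $\omega_j$, so by minimality all the coefficients are constants. Write them as integer combinations of $\mathbb Q$–independent numbers $\beta_k$. This gives
$$\sum_k\beta_k\,du_k/u_k=dF,$$
where $F\in\mathbb F$ and the $u_k$ are monomials in the $E_j^{\pm1}$, not all trivial. By [9, Proposition 4], such an identity with $\mathbb Q$–independent $\beta_k$ forces every $u_k$ to be algebraic over $\mathbb C$, hence constant. This contradicts the choice of a basis and proves the claim.

*Step 2.* Apply $D$ to $G_i(t_i)=v$ to get
$$G_i'(t_i)\,Dt_i+\sum_{\lambda\in\Lambda_i}\ell(\lambda t_i')\,b_{i\lambda}(t_i)E_{i\lambda}=0.$$
Thus $D$ preserves $\mathbb F_i$. Its restriction to $\mathbb F_i$ depends only on $\ell|_{M_i}$, and it vanishes if $\ell|_{M_i}=0$.

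Fix any $\mathbb Q$–linear $\ell$ on $M_1$. For each $i\ge2$ extend it to $M$ so that it vanishes on $M_i$, and let $D_i$ be the resulting derivation. All the $D_i$ restrict to the same derivation $D$ of $\mathbb F_1$. Applying $D_N\cdots D_2$ to (8) yields $D^{N-1}t_1=0$.

*Step 3.* Drop the index $1$ and write $\ell_\lambda=\ell(\lambda t')$. The ring homomorphism $\exp(\varepsilon D):\mathbb F_1\to\mathbb F_1[[\varepsilon]]$ sends $t$ to $t+P(\varepsilon)$, where $P(0)=0$ and, by Step 2, $P$ is a polynomial. By (9) it transforms $G(t)=v$ into
$$\sum_\lambda b_\lambda(t+P(\varepsilon))\,E_\lambda\exp\big(\lambda P(\varepsilon)+\ell_\lambda\varepsilon\big)=v.$$
Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb F_1[\varepsilon]$. If some $\lambda P+\ell_\lambda\varepsilon$ were nonzero, the terms sharing it would cancel. At $\varepsilon=0$ a nonempty partial sum of $G(t)$ would then vanish identically, which is impossible.

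Therefore $\lambda Dt=-\ell_\lambda$ for every exponent $\lambda$. Since $\ell$ is arbitrary, no two exponents are independent over $\mathbb Q$. As $G$ is not a polynomial, we can take $\ell\ne0$. Then $Dt\ne0$ and all $DE_\lambda=0$, so $Dv=0$ gives $\sum b_\lambda'(t)E_\lambda=0$. All the $b_\lambda$ are thus constant and $G$ is elementary, a contradiction. □□□

*Proof of Proposition 3.* For a single output, observability and boundedness make the eigenvalues on the imaginary axis simple. Moreover, the outputs are exactly the real solutions of the differential equation defined by the characteristic polynomial of $A$.

**Claims (C1) and (C2).** In (C1) we have $\bar y=0$, and we take the functions $\phi_p$ for all nonconstant monomials $p$.

In (C2) the eigenvalues on the axis are $\pm i\omega$ with $\omega>0$. We use (3) with $T=2\pi/\omega$ and $\bar y$ the sinusoidal part of $y$. We take the $\phi_p$ for all odd monomials $p$, together with the squared amplitude of $\bar y$, which solves (2) with $h=0$.

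In both cases $\bar p=0$ on every trajectory, so all these functions are homogeneous polynomial solutions on $\mathbb R^n$. Suppose that they, and $CX$, agree at $X$ and $\tilde X$. Let $g,\tilde g$ be corresponding components of the outputs. Then $g(0)=\tilde g(0)$, and the histograms agree on odd functions, that is,
$$\mu_g-\mu_{-g}-\mu_{\tilde g}+\mu_{-\tilde g}=0.\tag{10}$$
We show that $g=\tilde g$. Since the amplitudes agree, there are three cases.

*Case I: both signals decay and one, say $g$, is not elementary.* Choose a nonzero level attained by $g$ that is neither a critical nor an initial value of $\pm g,\pm\tilde g$. Near it, (10) is a finite relation $\sum\pm|t_i'|=0$ among real branches of the four signals.

If a branch of $G$ is related to a branch of $\tilde G$, then $\tilde G(\alpha t+\beta)=G(t)$ with real $\alpha,\beta$. All exponents have negative real part, so $\alpha>0$. If $\tilde G=\pm G$, comparison of the exponents gives $\alpha=1$, and decay gives $\beta=0$. The two signals and the two branches then coincide.

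Hence a branch of $g$ is related to at most one other term, which must come from $\pm\tilde g$. By Lemma 2 the two terms cancel. In view of the signs in (10), the other term comes from $\tilde g$ and $\alpha=1$. So $\tilde g(t+\beta)=g(t)$.

If $\beta\ne0$ we may assume $\beta>0$, exchanging the signals if necessary. Then (10) says that $\tilde g$ and $-\tilde g$ have the same distribution of values on $[0,\beta]$. This is a nontrivial relation among pairwise unrelated branches of non–elementary functions, contrary to Lemma 2. Thus $g=\tilde g$.

*Case II: both signals decay and are elementary.* Being real, each is a linear combination of commensurate real exponentials. Suppose $g\ne0$, with slowest term $\kappa e^{-\lambda t}$. Writing $|\cdot|$ for the Lebesgue measure of a set of times $t\ge0$, we have
$$|\{|g|>v\}|=\lambda^{-1}\log(|\kappa|/v)+o(1),\qquad v\downarrow0,\tag{11}$$
and $g$ has the sign of $\kappa$ outside a bounded interval.

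By (10), the quantity $|\{g>v\}|-|\{g<-v\}|$ is the same for both signals. So $\tilde g\neq0$, and its slowest term has the same rate and sign. In particular, all exponents of $g$ and $\tilde g$ lie in one set of at most $\nu$ eigenvalues. In (C1) the full histograms agree, so by (11) the slowest terms are equal.

In either claim, therefore, $g-\tilde g$ is a combination of at most two real exponentials. It vanishes at $t=0$, so it is either zero or of strict constant sign for $t>0$. Its integral is zero by (10). Hence $g=\tilde g$.

*Case III: both regimes are sinusoids of the same nonzero amplitude.* If neither signal has a decaying part, formula (3) with $p(v)=v$ gives $\phi_p=-\dot g(0)/\omega^2$. The signals then have the same initial value and derivative, so they coincide.

Otherwise let $g$ have a decaying part, so that it is not elementary. Apply Lemma 1 to (10) with $v_0=g(0)$. By (5) we obtain a relation among the branches of $\pm g,\pm\tilde g$ that tend to $0$ as $v\to v_0$. The coefficients are positive for $g$ and $-\tilde g$, and negative for $-g$ and $\tilde g$.

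By Lemma 2, a branch of $g$ is related to one with a negative coefficient. Both tend to $0$, so $\tilde G(\alpha t)=g(t)$ for some $\alpha\in\mathbb C$ and $\tilde G\in\{-g,\tilde g\}$. The exponents of $g$ have a negative real sum, and those of $\tilde G$ have a nonpositive real sum. Therefore $\alpha>0$, and the exponents $\pm i\omega$ give $\alpha=1$. Since $g\ne-g$, we get $g=\tilde g$.

By observability, $X=\tilde X$ in all cases. By Hilbert's basis theorem, a finite vector $\Phi$ of our polynomials already makes $(\Phi,C)$ injective. This mapping is proper, because its components are homogeneous of positive degree and vanish together only at the origin.

The closure of the set of directions of the nonzero differences $\Phi(X)-\Phi(\tilde X)$ is compact and semialgebraic, of dimension at most $2n$. By the counting principle, some matrix $\Pi$ with $2n+1$ rows vanishes nowhere on it. Hence, for some $\gamma>0$,
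$$|\Pi\Phi(X)-\Pi\Phi(\tilde X)|\ge\gamma\,|\Phi(X)-\Phi(\tilde X)|.$$
So $(\Pi\Phi,C)$ is injective and proper, and thus a homeomorphism onto a closed set. Tietze's theorem provides the continuous left inverse.

**Claim (C3).** If $n_c$ is odd, zero is an eigenvalue. Every real number is then the output of an equilibrium, so $h\equiv0$ and $\phi$ is constant on trajectories. Since $n\ge3$, there is an output with $\dot y(0)=0$ and $\ddot y(0)>0$. It takes equal values, with slopes of opposite signs, at two times near $0$. The corresponding states are distinct and are not separated.

If $n_c$ is even, there are two undamped frequencies $0<\omega_1<\omega_2$. Integrating (2) along the periodic outputs $a\cos\omega_1t$ gives
$$\int_0^a\frac{h(v)+h(-v)}{\sqrt{a^2-v^2}}\,dv=0\qquad\text{for all }a>0.$$
By uniqueness for Abel's integral equation, $h$ is odd. For small $\tau>0$ consider the output
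$$y(t)=\sin(\omega_2\tau)\sin(\omega_1t)-\sin(\omega_1\tau)\sin(\omega_2t).$$
It is odd and vanishes at $\pm\tau$, and $\phi(X(\tau))-\phi(X(-\tau))=\int_{-\tau}^\tau h(y)\,dt=0$. The two states are distinct, because
$$\ddot y(\tau)=-\ddot y(-\tau)=(\omega_2^2-\omega_1^2)\sin(\omega_1\tau)\sin(\omega_2\tau)\neq0.$$

**Claim (C4).** Scale time so that $\lambda=1$. The signals
$$y=e^{-2t}(1-e^{-t}),\qquad\tilde y=e^{-2t}(1-e^{-2t})^2$$
are the outputs of two distinct states, and both vanish at $t=0$. Euler's beta integral, used for similar functions in [13], gives for all $k\ge1$
$$\int_0^\infty y^k\,dt=B(2k,k+1)=\frac{(2k-1)!\,k!}{(3k)!}=\frac12B(k,2k+1)=\int_0^\infty\tilde y^k\,dt.$$
By the Weierstrass theorem the signals have the same distribution of positive values. Hence, for any continuous $h$ and any $\epsilon>0$,
$$\int_{\{y>\epsilon\}}h(y)\,dt=\int_{\{\tilde y>\epsilon\}}h(\tilde y)\,dt.$$
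Each signal rises to a single maximum and then decays. So the domains of integration are intervals, and they exhaust $(0,\infty)$ as $\epsilon\downarrow0$. In the limit (2) gives $\phi(0)-\phi(X)=\phi(0)-\phi(\tilde X)$. The two states are not separated. □□□

**Corollary 1.** Let (7) be observable, with a single output, bounded trajectories and $\nu\le2$. A solution injective on $\mathbb R^n$ exists if and only if $n\le2$ or $n_c\in\{0,2\}$. When it exists, it can be taken polynomial, with a continuous left inverse.

*Proof.* For $n\ge3$ use (C1)–(C3). The case $n=1$ is trivial. For $\ddot y+a_1\dot y+a_0y=0$, take $\phi=\dot y+a_1y$ and $h=-a_0y$. □□□

## 5. Application to Three Examples

### 5.1. A third–order lag

Consider an observable single–output system with characteristic polynomial $(s+1)^3$. It can be realised within the family used in [1] to show that observability does not imply transformability. Nevertheless, the solution
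$$h(y)=\mathrm{col}(y,y^2,\dots,y^5),\qquad\phi(X)=-\int_0^\infty h(Ce^{At}X)\,dt$$
is injective on $\mathbb R^3$.

To check this, put $W=t^2e^{-t}$. Two distinct outputs with equal initial values and equal integrals have the form $m\pm\kappa\dot W$ with $\kappa\ne0$. Equality of the second moments gives $m=\alpha W+\beta\ddot W$. The third and fourth moments then give, in turn,
$$\kappa^2=3\beta(\alpha-2\beta),\qquad\beta^2(4\alpha-11\beta)=0.$$
Up to a common factor, the only remaining pair is
$$(8-4t+9t^2)e^{-t},\qquad(8-28t+21t^2)e^{-t}.$$
Their fifth moments differ, by about $138.6$. Thus the first five powers suffice and the first four do not.

### 5.2. Two masses and two springs

A mass is attached to a wall by a spring, and to a second mass by another spring. The position of the second mass is measured, which makes the system observable.

Without friction $n_c=4$, so by (C3) no finite bank of integrators works. Now add viscous friction on the second mass, small enough that the modes remain oscillatory. Then $n_c=0$ and $\nu=0$, and by (C1) nine integrators suffice globally. Arbitrarily small damping therefore changes the answer.

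### 5.3. The Rayleigh oscillator

The system $\ddot y-\epsilon(1-\dot y^2)\dot y+y=0$, with $\epsilon>0$, is observable from $y$. Its limit cycle is exponentially stable and attracts every state except the origin. By Proposition 2(i), for any compact set not containing the origin there are five polynomials of the position whose integrals, together with $y$ and the constant $\theta$, distinguish all states of that set with nonzero velocity. By Proposition 2(ii), almost every perturbation of the sensor removes the restriction on the velocity.

## 6. Conclusions

For the autonomous systems studied here, the existence of a time–invariant PEBO transformation is decided by the histogram of the output. With a continuous left inverse, the transformation exists generically on compact subsets of the basins of exponentially stable equilibria and periodic orbits of analytic systems. For observable single–output LTI systems of order at least three with bounded trajectories, it can fail for only three reasons: a zero eigenvalue, two or more undamped frequencies, or a coincidence among commensurate real modes. All three occur.

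The following questions remain open.

- Determine exactly which sets of commensurate real eigenvalues obstruct the transformation. Apart from (C4), this is not settled for $n_c=0$ with $\nu\ge4$, or for $n_c=2$ with $\nu\ge3$.
- Bound the degree of $h$, and design recursive estimators for the resulting regressions.
- Extend the classification to systems with inputs, and to systems with undamped modes and several outputs.
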